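# Monotone Efficiency Analysis: Optimal Quantile Hulls and Exact Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Envelopment estimators of a production frontier are monotone: the estimate never falls when a firm in the sample improves. This paper determines the accuracy attainable under that requirement, with $p$ inputs, $q$ outputs and up to $k$ corrupted observations among $n$.

First, for every class of free disposal technologies in a bounded box, a shifted quantile hull is asymptotically minimax among nonrandomized monotone estimators, with the exact constant. The model here bounds the distribution of firms from below only, and so allows atoms.

Second, suppose that the density is bounded below near the frontier and that the Hessian of the log-frontier lies in a given compact convex set. Under a nondegeneracy condition, the optimal monotone rate at an interior point is $((k+1)/n)^{2/(d_*+2)}$, where $d_*$ comes from a determinant maximization. The rate is the same for the nonparametric class and for its translog members. In particular, even with known exponential inefficiency and no outliers, no monotone estimator of an unrestricted translog frontier beats the DEA rate $n^{-2/(p+q+1)}$, although a non-monotone one attains $1/n$. Monotone estimators attain $1/n$ exactly when the restriction implies a linear elliptic equation with constant coefficients. A parallel result holds for ordinary conditional quantile frontiers.

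**Key words:** Frontier estimation; Dominance; Quantile hulls; Minimax risk; Curse of dimensionality.

**JEL Classification:** C13, C14, D24.

## 1 Introduction and Basic Concepts

Since Farrell (1957), the performance of a firm has been measured by its distance to the boundary of a production set. A plan $z=(x,y)$ consists of $p$ inputs and $q$ outputs. We take plans in a box $\Omega=[0,\bar x]\times[0,\bar y]\subset\mathbb R_+^{p+q}$. The plan $z'$ *dominates* $z$, written $z\preceq z'$, if $x'\le x$ and $y'\ge y$ in every coordinate. The worst plan is $o=(\bar x,0)$.

A *technology* is a nonempty closed set $\Psi\subseteq\Omega$ with free disposability: $z\preceq z'\in\Psi$ implies $z\in\Psi$. For $y$ with positive coordinates, the output efficiency score is

$$\lambda(x,y)=\sup\{\lambda\ge0\mid (x,\lambda y)\in\Psi\},\qquad \sup\emptyset=0. \tag{1.1}$$

The score must be estimated from a sample $S=(Z_1,\dots,Z_n)$ of firms $Z_i=(X_i,Y_i)$. The classical estimators follow the principle of minimal extrapolation (Banker, Charnes and Cooper, 1984). The Free Disposal Hull (FDH) of Deprins, Simar and Tulkens (1984) is the smallest technology containing the data, and Data Envelopment Analysis (DEA) uses the smallest convex one. Under regularity conditions their errors have orders $n^{-1/(p+q)}$ and $n^{-2/(p+q+1)}$ (Park, Simar and Weiner, 2000; Kneip, Park and Simar, 1998). Korostelev, Simar and Tsybakov (1995a,b) proved minimax properties for these two classes in the absence of outliers.

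Sensitivity to outliers led to the partial frontiers of Cazals, Florens and Simar (2002) and of Aragon, Daouia and Thomas-Agnan (2005). For several outputs, Daouia and Simar (2007) proposed the score $\widehat\lambda_{\alpha,n}(x,y)$. It is the empirical $\alpha$-quantile of

$$\mathcal Y_i=\min_{1\le j\le q}Y_i^j/y^j \tag{1.2}$$

among the $N_x$ firms with $X_i\le x$. For fixed $\alpha$ it is root-$n$ consistent, but its target is neither the full frontier nor an ordinary conditional quantile (see Dai, Kuosmanen and Zhou, 2022). When $\alpha\to1$ quickly it estimates the full frontier, at the FDH rate. Daouia, Florens and Simar (2010) give the limit theory for extreme orders with one output.

Faster estimators exist. Local polynomial methods exploit smoothness (Hall, Park and Stern, 1998; Jirak, Meister and Reiß, 2014; Selk, Tillier and Marigliano, 2020), and the programming method of Aigner and Chu (1968) exploits a parametric form. These methods give up a property of the hulls: *when every firm does at least as well as before, the estimated frontier does not fall*. Without this property, a study can report technical regress although every firm has improved. A firm can also raise the benchmark of its rivals by throwing away output.

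We ask which estimator is best among those with this property, and which assumptions on the technology make it converge faster. We know of no earlier minimax theory for this problem. Our answer to the first question is that the construction of Daouia and Simar, applied to the assumed class of technologies, is optimal for every class in the model of Section 2. We answer the second for compact convex restrictions on curvature that satisfy a nondegeneracy condition. For the unrestricted translog family of Christensen, Jorgenson and Lau (1973), the best rate is that of DEA. So monotonicity alone forces the curse of dimensionality, even with finitely many parameters.

Several ideas come from elsewhere.

- Saturation at second order is classical for positive linear operators (Korovkin, 1960). The link between positivity and ellipticity is classical for difference schemes (Motzkin and Wasow, 1953). Our lower bounds concern nonlinear estimators and random designs.
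- Bassett (1991) uses monotonicity as an axiom for location estimators.
- Definition 2.2 follows the pattern of Donoho (1988). For convex sets it is related to the $k$-hulls of Cole, Sharir and Yap (1987).
- Building a distribution on the data, as in Theorem 3.1, is akin to an argument of Barber (2020).

Section 2 gives the model and the estimators, and Section 3 proves their optimality. Section 4 derives the exact rates. Section 5 treats ordinary conditional quantiles. Section 6 gives examples and Section 7 concludes. An analytic lemma is proved in the Appendix.

## 2 Probabilistic Formulation and Quantile Hulls

Let $\mathcal C$ be any nonempty class of technologies, and let $\tau:\mathcal C\to\mathbb R$ be any target, for instance the score (1.1). An estimator is a nonrandomized map $T:\Omega^n\to[-\infty,\infty]$, which may depend on the model. We assume measurability in the lower bounds of Sections 4 and 5. Elsewhere, probabilities are outer probabilities when necessary.

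**Definition 2.1.** *Write $s\preceq s'$ for two data sets if, after relabelling, $z_i\preceq z_i'$ for all $i$. An estimator is **monotone** if $s\preceq s'$ implies $T(s)\le T(s')$. It is **output-monotone** if it does not decrease when each output vector is multiplied by its own factor, at least one, with inputs held fixed.*

The second property is weaker than the first. The output oriented FDH, DEA, order-$m$ and order-$\alpha$ scores all have it.

Fix $0\le k<n$. After the sample is drawn, up to $k$ observations may be replaced arbitrarily. Let $T^+(s)$ and $T^-(s)$ be the supremum and the infimum of $T$ over the data sets that differ from $s$ in at most $k$ entries. The largest error that such replacements can cause is

$$\operatorname{err}_k(T)=\max\{T^+(S)-\tau(\Psi),\ \tau(\Psi)-T^-(S)\}.$$

Frontier models assume that firms occur near the frontier often enough. To express this, fix $\eta\in(0,1/4]$ and $A>0$. Attach to each $\Psi\in\mathcal C$ a measure $\mu_\Psi$ on $\Psi$, with mass at most $\eta$ and Lebesgue density at most $A$. The sample is i.i.d. from a member of

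$$\mathcal P(\Psi)=\{P\mid P(\Psi)=1,\ P\ge\mu_\Psi\}. \tag{2.1}$$

A typical $\mu_\Psi$ is a small multiple of Lebesgue measure near the relevant part of the frontier. No upper bound is imposed on $P$.

**Definition 2.2.** *The **quantile hull** estimator for the class $\mathcal C$ is*

$$\widehat\tau_k(s)=\inf\{\tau(\Psi)\mid \Psi\in\mathcal C,\ \#\{i: z_i\notin\Psi\}\le k\},\qquad\inf\emptyset=+\infty. \tag{2.2}$$

**Proposition 2.1.** *The estimator $\widehat\tau_k$ is monotone. If all the firms of $s$ lie in $\Psi\in\mathcal C$, then*

$$\widehat\tau_{2k}(s)\le\widehat\tau_k^-(s)\le\widehat\tau_k^+(s)\le\tau(\Psi). \tag{2.3}$$

*If $\mathcal C$ contains all technologies, $\tau=\lambda(x,y)$ and $N_x>k$, then $\widehat\tau_k=\widehat\lambda_{\alpha,n}(x,y)$ with $\alpha=1-k/N_x$.*

**Proof:** A technology that omits a plan also omits every plan dominating it. Improving the data therefore shrinks the set over which the infimum is taken, which gives monotonicity.

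After $k$ replacements, $\Psi$ omits at most $k$ firms. A technology that omits at most $k$ of the modified firms omits at most $2k$ of the original ones. This proves (2.3).

For the last claim, the smallest technology containing the retained firms is their FDH. Its score is minimized by discarding the $k$ largest $\mathcal Y_i$ with $X_i\le x$. This leaves the order statistic of rank $N_x-k$. □

For the class of convex technologies, $\widehat\tau_0$ is the DEA score.

## 3 Optimality of Quantile Hulls

Call $T$ a *lower confidence bound with error $\beta$* if

$$P\big(T^+(S)>\tau(\Psi)\big)\le\beta\quad\text{for all }\Psi\in\mathcal C,\ P\in\mathcal P(\Psi). \tag{3.1}$$

The quantile hull has error zero. We show that a monotone procedure gains essentially nothing by accepting a positive error.

The *width* of a data set is the largest number of pairwise incomparable plans in it. Fix a plan $z_*=(x_*,y_*)$ such that every $\mu_\Psi$ is carried by $\{z\succeq z_*\}$. The choice $z_*=o$ is always allowed. Write $z\vee z_*=(\min(x,x_*),\max(y,y_*))$, and let $s\vee z_*$ be the data set obtained by applying this map to every firm. Note that $s\vee o=s$.

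**Theorem 3.1.** *Let $T$ be a monotone lower confidence bound with error $\beta<1$. Let $s$ be a data set of width at most $J$ in which at least $2\eta n$ firms are dominated by $z_*$. If*

$$J\exp\{-\eta^3n/(36J)\}<1-\beta, \tag{3.2}$$

*then $T(s)\le\widehat\tau_k(s\vee z_*)$.*

**Proof:** Let $\Psi\in\mathcal C$ omit at most $k$ of the plans $z_i\vee z_*$. We must show that $T(s)\le\tau(\Psi)$.

Call firm $i$ *omitted* if $z_i\vee z_*\notin\Psi$, and *low* if $z_i\preceq z_*$. Since $k<n$, free disposability gives $z_*\in\Psi$, so no low firm is omitted.

Let $t_1,\dots,t_{J'}$ be the distinct maximal elements among the plans $z_i\vee z_*$ that lie in $\Psi$. The map $z\mapsto z\vee z_*$ preserves dominance, so these elements come from pairwise incomparable firms. Hence $1\le J'\le J$. Assign each firm that is neither low nor omitted to some $t_j$ dominating it, and let $n_j$ be the number assigned to $t_j$. Then $\sum_jn_j\le(1-2\eta)n$.

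The numbers

$$\pi_j=\Big(1+\frac\eta2\Big)\frac{n_j}{n}+\frac{\eta}{2J}$$

have sum at most $1-\eta$. Increase $\pi_1$ so that $P=\mu_\Psi+\sum_j\pi_j\delta_{t_j}$ has mass one. Then $P\in\mathcal P(\Psi)$, and draws from $P$ dominate $z_*$ almost surely.

Draw $S$ from $P$, and let $B_j$ count the draws equal to $t_j$. We have $n_j\le(1-\eta/3)EB_j$ and $EB_j\ge\eta n/(2J)$. Chernoff's inequality gives

$$P(B_j<n_j)\le\exp\{-\eta^3n/(36J)\}.$$

By (3.2), the event that $B_j\ge n_j$ for all $j$ has probability greater than $\beta$. By (3.1), it contains a sample $S$, all of whose draws dominate $z_*$, with $T^+(S)\le\tau(\Psi)$.

In this sample, match $n_j$ copies of $t_j$ with the firms assigned to $t_j$. Replace one unmatched draw by each omitted firm, and match the remaining draws with the low firms. At most $k$ replacements have produced a data set that dominates $s$. Thus $T(s)\le T^+(S)\le\tau(\Psi)$. □

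Condition (3.2) holds with high probability in large samples.

**Lemma 3.1.** *Suppose that $P$ has density at most $A$, apart from a possible atom at $o$. There are $C,c>0$, depending only on $\Omega$ and $A$, such that the width of $S$ exceeds $Cn^{1-1/(p+q+1)}$ with probability at most $C\exp(-cn^{1/(p+q+1)})$.*

**Proof:** Cut each side of $\Omega$ into $\ell=\lceil n^{1/(p+q+1)}\rceil$ equal parts. The open cells form at most $(p+q)\ell^{p+q-1}$ diagonals, along which they are totally ordered by dominance. A set of incomparable plans meets at most one cell of each diagonal. Almost surely every firm other than $o$ lies in an open cell, and $o$ is comparable with every plan.

The expected count in a cell is at most $\nu=\max(1,A|\Omega|)\,n\ell^{-(p+q)}$, which has order $n^{1/(p+q+1)}$. All counts are at most $2\nu$, except with probability at most $\ell^{p+q}e^{-\nu/3}$. The claim follows. □

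**Corollary 3.1.** *Let $\mathcal C$ contain all technologies and let $\tau=\lambda(x,y)$, where $x^j<x_*^j$ for all $j$. Put $\lambda_*=\max_jy_*^j/y^j$. Let $T_n$ be monotone lower confidence bounds with a fixed error $\beta<1$, for any sequence $k=k_n<n$. Under every $P$ with bounded density and $P(Z\preceq z_*)>2\eta$,*

$$P\big(T_n(S)\le\max\{\widehat\tau_k(S),\lambda_*\}\big)\to1 .$$

**Proof:** By Lemma 3.1 and the law of large numbers, Theorem 3.1 applies with probability tending to one. For $\lambda>\lambda_*$, the plan $z_i\vee z_*$ dominates $(x,\lambda y)$ if and only if $z_i$ does. Hence $\widehat\tau_k(S\vee z_*)\le\max\{\widehat\tau_k(S),\lambda_*\}$. □

Once it exceeds the floor $\lambda_*$, the score of Daouia and Simar is thus the largest monotone lower confidence bound, on all but a vanishing proportion of samples.

We turn to point estimation for an arbitrary class. For $r\ge0$, define

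$$R_n(T,r)=\sup_{\Psi\in\mathcal C}\ \sup_{P\in\mathcal P(\Psi)}P(\operatorname{err}_k(T)>r).$$

Let $P_\Psi=\mu_\Psi+(1-\mu_\Psi(\Omega))\delta_o$, and put

$$F_n(r)=\sup_{\Psi\in\mathcal C}P_\Psi\big(\widehat\tau_{2k}(S)<\tau(\Psi)-2r\big).$$

**Theorem 3.2.** *There are $C,c>0$, depending only on $\Omega$, $A$ and $\eta$, such that for all $\mathcal C$, $\tau$, $n$, $k$ and $r$,*

$$F_n(r)-\rho_n\ \le\ \inf_{T\ \mathrm{monotone}}R_n(T,r)\ \le\ R_n(\widehat\tau_k+r,\,r)\ \le\ F_n(r),$$

*where $\rho_n=C\exp(-cn^{1/(p+q+1)})$.*

**Proof:** By (2.3), the event $\operatorname{err}_k(\widehat\tau_k+r)>r$ implies $\widehat\tau_{2k}(S)<\tau(\Psi)-2r$. A sample from $P\in\mathcal P(\Psi)$ becomes a sample from $P_\Psi$ when the draws from the component $P-\mu_\Psi$ are replaced by $o$. This cannot increase $\widehat\tau_{2k}$, which proves the upper bound.

For the lower bound, let $J$ be the width bound of Lemma 3.1, rounded up. Let $\mathcal E$ be the event that $S$ has width at most $J$ and at least $n/2$ entries equal to $o$. Since $P_\Psi(\{o\})\ge3/4$, we can choose the constants so that $\rho_n$ bounds both $P_\Psi(\mathcal E^c)$ and the left side of (3.2).

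Let $T$ be monotone. We may assume that $\beta=R_n(T,r)<1-\rho_n$, since otherwise there is nothing to prove. Then $T-r$ satisfies (3.1), and (3.2) holds.

Suppose that $\mathcal E$ occurs and that $\widehat\tau_{2k}(S)<\tau(\Psi)-2r$. Some $\Psi'\in\mathcal C$ with $\tau(\Psi')<\tau(\Psi)-2r$ omits at most $2k$ firms. Replace $k$ of them by $o$, or all of them if there are fewer. The resulting data set $s$ has width at most $J$, and $\Psi'$ omits at most $k$ of its firms. Theorem 3.1 with $z_*=o$ gives

$$T^-(S)\le T(s)\le\widehat\tau_k(s)+r<\tau(\Psi)-r .$$

Taking probabilities under $P_\Psi$, and then the supremum over $\Psi$, yields $R_n(T,r)\ge F_n(r)-\rho_n$. □

No convexity or entropy condition on $\mathcal C$ was needed. The proofs do use distributions with atoms. The lower bound for monotone estimators in the next section holds even when the distribution of inefficiency is known and has a density.

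## 4 Rates of Convergence under Curvature Restrictions

Put $d=p+q-1$. Describe a plan with positive coordinates by

$$w=\big(\log x^1,\dots,\log x^p,\ \log(y^1/y^q),\dots,\log(y^{q-1}/y^q)\big)\in\mathbb R^d,\qquad v=\log y^q .$$

A radial expansion of the outputs changes only $v$. If the frontier is $v=\varphi(w)$, then $\log\lambda(x,y)=\varphi(w)-v$. We therefore take the target to be $\tau=\varphi(w_0)$, where $w_0$ is interior to a compact convex set $\mathcal D\subset\mathbb R^d$. We write $(W_i,V_i)$ for the coordinates of $Z_i$.

Free disposability corresponds to $\nabla\varphi\in\Gamma$, where

$$\Gamma=\Big\{\xi\in\mathbb R^d\ \Big|\ \xi_j\ge0\ (j\le p),\ \ \xi_j\le0\ (j>p),\ \ \textstyle\sum_{j>p}\xi_j\ge-1\Big\}.$$

Indeed, under this condition $v-\varphi(w)$ is nondecreasing for dominance, as one sees by differentiating in $(\log x,\log y)$. The free disposal hull $\Psi_\varphi$ of the graph then coincides over $\mathcal D$ with $\{v\le\varphi(w)\}$.

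Let $K$ be a compact convex set of symmetric $d\times d$ matrices, and let $b\ge1$. We consider the class

$$\mathcal G_K=\{\varphi\in C^2(\mathcal D)\mid |\varphi|\le b,\ \nabla\varphi\in\Gamma,\ \nabla^2\varphi\in K\text{ on }\mathcal D\}. \tag{4.1}$$

Its quadratic members are *translog* frontiers. We take $\Omega$ large enough to contain $\{w\in\mathcal D,\ v\le b\}$.

In (2.1), we let $\mu_{\Psi_\varphi}$ be the measure $a\,dw\,dv$ on $\{w\in\mathcal D,\ \varphi(w)-1\le v\le\varphi(w)\}$, where $0<a\le1/(4|\mathcal D|)$. The model then contains the *exponential model* $P_\varphi$, in which

$$V=\varphi(W)-U, \tag{4.2}$$

with $W$ uniform on $\mathcal D$ and $U$ an independent standard exponential variable.

The lower bounds require a nondegeneracy condition.

**Assumption N.** *There is a quadratic $\varphi_0$ whose Hessian lies in the relative interior of $K$, with $|\varphi_0|<b$ and $\nabla\varphi_0\in\operatorname{int}\Gamma$ on $\mathcal D$.*

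Let $L$ be the linear span of $K-K$, and let $\mathcal Q$ be the space of polynomials of degree at most two with Hessian in $L$. Under Assumption N there is a Euclidean ball $B\subset\mathcal Q$, centred at zero, with $\varphi_0+2B\subset\mathcal G_K$. Let $\Pi$ be the uniform distribution on $\varphi_0+B$.

**Definition 4.1.** *For $\delta>0$, let*

$$D(\delta)=\max\{\det(I+H/\delta)\mid H\in K-K,\ I+H/\delta\text{ positive semidefinite}\}. \tag{4.3}$$

*Let $\delta_{n,k}$ be the solution of*

$$\frac{\delta}{\sqrt{D(\delta)}}=\frac{k+1}{n}. \tag{4.4}$$

The set $K-K$ is convex and symmetric, so $D$ is nonincreasing and $D\ge1$. It is continuous because $t\mapsto D(1/t)^{1/d}$ is concave. Thus (4.4) has a unique solution, which is bounded uniformly in $k<n$.

Below, $C$ and $c$ denote positive constants that may depend on the model but not on $n$, $k$, $t$ or $T$.

**Theorem 4.1.** *Let $\delta=\delta_{n,k}$ and $t>0$.*

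*(i) For every $\varphi\in\mathcal G_K$ and $P\in\mathcal P(\Psi_\varphi)$, the quantile hull for $\mathcal G_K$ satisfies*

$$P\big(\operatorname{err}_k(\widehat\tau_k)>t\delta\big)\le Ce^{-ct}.$$

*(ii) Under Assumption N, every output-monotone estimator $T$ satisfies*

$$\int P_\varphi\big(\operatorname{err}_k(T)<t\delta\big)\,\Pi(d\varphi)\le C\sqrt t,$$

*where $C$ does not depend on $w_0$.*

*(iii) Under Assumption N, let $T$ be any estimator, monotone or not, such that $P(T^+(S)>g(w_0))\le\beta$ for all $g\in\varphi_0+2B$ and all distributions $P$ on $\Psi_g$. Then, for every $\varphi\in\varphi_0+B$,*

$$P_\varphi\big(T(S)>\varphi(w_0)-t\delta\big)\le\beta+Ct .$$

Parts (i) and (ii) show that $\delta_{n,k}$ is the exact monotone rate for every class between the translog ball $\varphi_0+B$ and $\mathcal G_K$. There is no logarithmic gap. Part (iii) shows that distribution-free lower confidence bounds face the same limit.

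Both directions of the proof come from the maximizer in (4.3). Let $\mathbb B$ be the open unit ball of $\mathbb R^d$. A *cube of level $j$* is a closed dyadic cube of side $2^{-j}$ contained in $\mathbb B$. There are at most $2^{(j+1)d}$ of them. We write $u^-=\max(-u,0)$.

**Lemma 4.1.** *Let $\delta$ range over a bounded subset of $(0,\infty)$.*

*(a) There is $u\in\mathcal Q$ with $\|u\|\le C$, $u(w_0)=-\delta$ and*

$$\int_{\mathcal D}(u^-)^\gamma\le\frac{C\delta^\gamma}{\sqrt{D(\delta)}},\qquad\gamma=1,2. \tag{4.5}$$

*Here $C$ does not depend on $w_0$.*

*(b) There is a matrix $\Lambda$ with $w_0+\Lambda\mathbb B\subset\mathcal D$ and $\det\Lambda=c/\sqrt{D(\delta)}$ that has the following property. Put $E_Q=w_0+\Lambda Q$, and for $t\ge1$ put $e_j=t\delta\,2^{j(d+1)}$. If $\varphi,g\in\mathcal G_K$ and*

$$\inf_{E_Q}(\varphi-g)\le e_j\quad\text{for every cube $Q$ of every level $j$ with }e_j\le1, \tag{4.6}$$

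*then $\varphi(w_0)-g(w_0)\le Ct\delta$.*

**Proof:** Let $H_\delta$ attain (4.3), and put $G=I+H_\delta/\delta$. This matrix is positive definite, since $\det G\ge1$.

(a) Take

$$u(w)=(w-w_0)'H_\delta(w-w_0)-\delta=\delta\big[(w-w_0)'G(w-w_0)-|w-w_0|^2-1\big].$$

Let $R$ be the diameter of $\mathcal D$. On $\mathcal D$ we have $u^-\le\delta(1+R^2)$, and $u^-$ vanishes outside the ellipsoid $(w-w_0)'G(w-w_0)\le1+R^2$. This ellipsoid has volume $C/\sqrt{D(\delta)}$, which gives (4.5).

(b) We use the first-order condition familiar from optimal design (Kiefer and Wolfowitz, 1960). For $H\in K-K$, small moves from $H_\delta$ towards $H$ are feasible in (4.3). Differentiating $\log\det$ gives $\operatorname{tr}\{G^{-1}(H-H_\delta)\}\le0$, that is,

$$\operatorname{tr}G^{-1}+\operatorname{tr}(G^{-1}H)/\delta\le d .$$

Applying this to $0$, $H$ and $-H$, we obtain

$$\operatorname{tr}G^{-1}\le d,\qquad|\operatorname{tr}(G^{-1}H)|\le d\,\delta\quad\text{for all }H\in K-K. \tag{4.7}$$

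Let $r_0$ be the distance from $w_0$ to the boundary of $\mathcal D$, and put $\Lambda=r_0(dG)^{-1/2}$. Its operator norm is at most $r_0$, and its determinant is as claimed.

Set $f(s)=(\varphi-g)(w_0+\Lambda s)$. The Hessian of $\varphi-g$ lies in $K-K$ at every point, so (4.7) bounds the Laplacian: $|\Delta f|\le r_0^2\delta$. On cubes with $e_j\le1$ we have (4.6). On the others, $f\le2b\le2be_j$. Lemma A.1 of the Appendix, with $\varepsilon=\max(r_0^2,2b)\,t\delta$, gives $f(0)\le Ct\delta$. □

**Proof of Theorem 4.1:** (i) Let $t\ge1$, and use the notation of Lemma 4.1(b). For a cube $Q$ of level $j$ with $e_j\le1$, put

$$R_Q=\{(w,v)\mid w\in E_Q,\ \varphi(w)-e_j\le v\le\varphi(w)\}.$$

By (4.4),

$$nP(R_Q)\ge na(\det\Lambda)2^{-jd}e_j=c\,t\,2^j(k+1).$$

If $ct\ge4$, Chernoff's inequality shows that $R_Q$ contains at most $2k$ firms with probability at most $\exp(-ct2^j/8)$. Summing over cubes and levels, every $R_Q$ contains more than $2k$ firms, except with probability at most $Ce^{-c't}$.

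On this event, let $g\in\mathcal G_K$ be such that $\Psi_g$ omits at most $2k$ firms. Each $R_Q$ contains a firm with $V_i\le g(W_i)$, and for that firm $(\varphi-g)(W_i)\le e_j$. Thus (4.6) holds. Lemma 4.1(b) gives $\widehat\tau_{2k}(S)\ge\varphi(w_0)-Ct\delta$. We conclude by (2.3), after adjusting the constants.

(ii) We may assume that $t$ is below a fixed small constant. Take $u$ from Lemma 4.1(a), and let $N=\lfloor t^{-1/2}\rfloor$. For $\varphi\in\varphi_0+B$, define

$$g_j=\varphi+2jtu,\qquad j=1,\dots,N.$$

These frontiers lie in $\varphi_0+2B$. Their values at $w_0$ decrease in steps of $2t\delta$. We construct samples from them that increase with $j$.

Let the $W_i$ be independent and uniform on $\mathcal D$. Independently, let the $\mathcal N_i$ be independent unit Poisson processes on $\mathbb R$. For a function $g$, let $V_i(g)$ be the largest point of $\mathcal N_i$ not exceeding $g(W_i)$. Then $S(g)=(W_i,V_i(g))_{i\le n}$ follows (4.2) with frontier $g$.

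Call firm $i$ *exceptional* if $u(W_i)<0$ and $\mathcal N_i$ meets the interval $(g_N(W_i),\varphi(W_i)]$. For every other firm, $V_i(g_j)$ is nondecreasing in $j$. By (4.5) and (4.4), the expected number of exceptional firms is at most

$$\frac{2Ntn}{|\mathcal D|}\int_{\mathcal D}u^-\le C\sqrt t\,(k+1).$$

By Markov's inequality there are at most $k$ of them, except with probability at most $C\sqrt t$.

On this event, replace the exceptional firms by $o$ in each $S(g_j)$, and call the result $s_j$. Output-monotonicity gives $T(s_1)\le\dots\le T(s_N)$. The open intervals of radius $t\delta$ around the values $g_j(w_0)$ are disjoint and move down as $j$ increases. Hence $|T(s_j)-g_j(w_0)|<t\delta$ for at most one $j$. It follows that

$$\frac1N\sum_{j=1}^NP_{g_j}\big(\operatorname{err}_k(T)<t\delta\big)\le\frac1N+C\sqrt t\le C'\sqrt t. \tag{4.8}$$

Now draw $\varphi$ from $\Pi$. The law of $g_j$ is a translate of $\Pi$ by a vector of norm at most $C\sqrt t$. Its total variation distance from $\Pi$ is therefore at most $C'\sqrt t$. Integrating (4.8) proves (ii).

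(iii) Again we may take $t$ small. Put $g=\varphi+tu$, and use the same construction. The sample $S(\min(\varphi,g))$ is i.i.d. on $\Psi_g$. The expected number of firms in which it differs from $S(\varphi)$ is at most $Ct(k+1)$. Hence, with probability at least $1-\beta-Ct$,

$$T(S(\varphi))\le T^+\big(S(\min(\varphi,g))\big)\le g(w_0)=\varphi(w_0)-t\delta .\qquad\square$$

The prior in (ii) depends neither on $n$ nor on $w_0$. For $k=0$ we can therefore integrate (ii) over $w_0$. For any jointly measurable output-monotone frontier estimator, the expected fraction of $\mathcal D$ on which the error is below $t\delta_{n,0}$ is at most $C\sqrt t$. So the lower bound applies to typical firms and typical translog technologies.

We next evaluate the rate.

**Proposition 4.1.** *There is a rational number $d_*\in[0,d]$, depending only on $L$, such that $D(\delta)\asymp\delta^{-d_*}$ as $\delta\to0$. Consequently*

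$$\delta_{n,k}\asymp\Big(\frac{k+1}{n}\Big)^{2/(d_*+2)} .$$

*Moreover:*

1. *If $L$ contains a positive semidefinite matrix of rank $r$, then $d_*\ge r$. If $L^\perp$ contains one of rank $r'$, then $d_*\le d-r'$.*
2. *$d_*=d$ if and only if $L$ contains a positive definite matrix.*
3. *$d_*=0$ if and only if $\operatorname{tr}(\Sigma H)$ is constant over $H\in K$ for some positive definite $\Sigma$. Otherwise $d_*\ge1$.*

**Proof:** Let $D_L$ be defined by (4.3) with the unit ball of $L$ in place of $K-K$. The set $K-K$ lies between two centred balls of $L$, so $D_L(C\delta)\le D(\delta)\le D_L(c\delta)$.

The function $D_L$ is semialgebraic, and $1\le D_L(\delta)\le(1+1/\delta)^d$. A positive semialgebraic function of one variable is asymptotic at $0^+$ to a constant times a rational power, by its Puiseux expansion (Bochnak, Coste and Roy, 1998). This defines $d_*$.

A small multiple of a positive semidefinite $H\in L$ of rank $r$ gives $D(\delta)\ge c\delta^{-r}$. Now let $\Sigma\in L^\perp$ be positive semidefinite of rank $r'$. Every feasible $G=I+H/\delta$ satisfies $\operatorname{tr}(\Sigma G)=\operatorname{tr}\Sigma$. In an eigenbasis of $\Sigma$, this bounds $r'$ diagonal entries of $G$, while the others are $O(1/\delta)$. Hadamard's inequality gives $D(\delta)\le C\delta^{-(d-r')}$. This proves 1.

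By the separation theorem, a space of symmetric matrices contains no positive definite matrix if and only if its orthogonal complement contains a nonzero positive semidefinite one. Applying this to $L$ and to $L^\perp$, and using 1, proves 2 and 3. □

In case 3, all frontiers in the class solve the same elliptic equation $\operatorname{tr}(\Sigma\nabla^2\varphi)=\text{constant}$.

For comparison, we record the rate available without monotonicity. The estimator is a trimmed form of that of Aigner and Chu (1968), in the spirit of Timmer (1971).

**Proposition 4.2.** *There is an estimator $T$ such that $P(\operatorname{err}_k(T)>t(k+1)/n)\le Ce^{-ct}$ for all translog $\varphi\in\mathcal G_K$, all $P\in\mathcal P(\Psi_\varphi)$ and all $t>0$.*

**Proof:** Let $\widehat g$ minimize $\int_{\mathcal D}g$ over the compact set of quadratics in $\mathcal G_K$ that have at most $k$ observed firms strictly above their graph. Put $T=\widehat g(w_0)$. The true frontier is feasible, so $h=\varphi-\widehat g$ has a nonnegative integral.

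A nonzero quadratic with nonnegative integral is positive somewhere in the interior of $\mathcal D$. By compactness, there are finitely many balls in $\mathcal D$ such that every such quadratic is at least $c\|h\|_\infty$ throughout one of them.

Let $e=t(k+1)/n\le1$. Except with probability at most $Ce^{-ct}$, each ball carries more than $2k$ original firms within depth $e$ of $\varphi$. At most $2k$ original firms lie above $\widehat g$, so $c\|h\|_\infty\le e$. If $e>1$, use $\|h\|_\infty\le2b$. □

## 5 Ordinary Conditional Quantile Frontiers

The partial frontiers of Daouia and Simar condition on $X\le x$. Their estimators are both output-monotone and root-$n$ consistent. One might hope to keep both properties while conditioning on the actual inputs and output mix. The same determinant decides when this is possible.

In this section there are no outliers, and outputs may be unbounded. Fix $\alpha\in(0,1)$. Suppose that the law of $W$ is at least $a$ times Lebesgue measure on $\mathcal D$. Suppose also that, for $w\in\mathcal D$ and $0<e\le1$,

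$$P(V>\varphi(w)\mid W=w)\le1-\alpha,\qquad P(V>\varphi(w)-e\mid W=w)\ge1-\alpha+ae. \tag{5.1}$$

Thus $\varphi$ is the ordinary conditional $\alpha$-quantile. We take $a\le1$ small enough to include the *Gaussian model* $P'_\varphi$. In that model $W$ is uniform on $\mathcal D$, and $V-\varphi(W)$ is an independent normal variable with variance one and $\alpha$-quantile zero.

Let $\delta_n'$ solve $\delta^2/\sqrt{D(\delta)}=1/n$. By Proposition 4.1, $\delta_n'\asymp n^{-2/(d_*+4)}$.

**Theorem 5.1.** *(i) For every $\beta>0$ there is an output-monotone estimator $T$ such that*

$$P\big(|T-\varphi(w_0)|>C_\beta\,\delta_n'\big)\le\beta$$

*for all $\varphi\in\mathcal G_K$ and all distributions as above.*

*(ii) Under Assumption N, every output-monotone estimator satisfies, for all $t>0$,*

$$\int P'_\varphi\big(|T-\varphi(w_0)|<t\delta_n'\big)\,\Pi(d\varphi)\le C\sqrt t .$$

**Proof:** Put $\delta=\delta_n'$.

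(i) We invert multiscale sign tests, as Dümbgen and Johns (2004) do for isotonic medians. For a cube $Q$ of level $j$, let $N_Q$ count the $W_i$ in $E_Q$, and put

$$\zeta_Q(g)=\sum_{i:\,W_i\in E_Q}\big[\mathbb 1(V_i>g(W_i))-(1-\alpha)\big].$$

Fix $t\ge1$. Call $g\in\mathcal G_K$ *admissible* if $\zeta_Q(g)\le t(2^jN_Q)^{1/2}$ for all cubes $Q$. Let $T$ be the infimum of $g(w_0)$ over admissible $g$. Raising the $V_i$ shrinks the admissible set, so $T$ is output-monotone.

Let $e_j=C_1t\delta\,2^{j(d+1)}$. We have $EN_Q\ge c2^{-jd}\delta^{-2}$. For a large enough constant $C_1\ge1$, this gives $EN_Q\ge10t^22^j/(ae_j)^2$.

Apply Hoeffding's inequality conditionally on the $W_i$, and Chernoff's inequality to $N_Q$. Each of the following fails with probability at most $\exp(-t^22^j)$, where the last two are asserted only when $e_j\le1$:

$$\zeta_Q(\varphi)\le t(2^jN_Q)^{1/2},\qquad \zeta_Q(\varphi-e_j)\ge ae_jN_Q-t(2^jN_Q)^{1/2},\qquad N_Q\ge\frac{5t^22^j}{(ae_j)^2}.$$

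For $t$ large enough, depending only on $\beta$ and $d$, they hold for all cubes with probability at least $1-\beta$.

On that event $\varphi$ is admissible, so $T\le\varphi(w_0)$. The last two inequalities give $\zeta_Q(\varphi-e_j)>t(2^jN_Q)^{1/2}$. Hence no admissible $g$ can be at most $\varphi-e_j$ throughout $E_Q$. So (4.6) holds with $C_1t$ in place of $t$, and Lemma 4.1(b) gives $T\ge\varphi(w_0)-Ct\delta$.

(ii) Define $g_1,\dots,g_N$ as in the proof of Theorem 4.1(ii), and use the same $W_i$ in all $N$ samples. For firms with $u(W_i)\ge0$, use the same normal errors too.

Conditionally on the $W_i$, the responses of the other firms form a normal vector with identity covariance. Its laws under $g_j$ and $g_{j+1}$ are within total variation distance $2t\{\sum_iu^-(W_i)^2\}^{1/2}$. Couple the successive vectors maximally. By Jensen's inequality and (4.5) with $\gamma=2$, they all coincide except with probability at most

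$$2Nt\Big(\frac n{|\mathcal D|}\int_{\mathcal D}(u^-)^2\Big)^{1/2}\le C\sqrt t .$$

On that event every response is nondecreasing in $j$. This gives (4.8) with $k=0$ for the Gaussian model, and we integrate over $\Pi$ as before. □

Under Assumption N, an output-monotone root-$n$ estimator therefore exists if and only if $d_*=0$. For an unrestricted translog quantile none exists, even with one input and one output.

## 6 Illustrations

Take $K$ to be a centred ball in a space $L$ of symmetric matrices. Assumption N then holds with an affine $\varphi_0$. The table gives the optimal rates without outliers, from Theorems 4.1 and 5.1. Here $\mathbf 1$ is the vector of ones.

| Restriction on the Hessian $H$ | $d_*$ | Full frontier | Conditional quantile |
|---|---|---|---|
| None beyond boundedness | $p+q-1$ | $n^{-2/(p+q+1)}$ | $n^{-2/(p+q+3)}$ |
| No interactions: $H$ diagonal | $p+q-1$ | $n^{-2/(p+q+1)}$ | $n^{-2/(p+q+3)}$ |
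| Homogeneity ($q=1$): $H\mathbf 1=0$ | $p-1$ | $n^{-2/(p+1)}$ | $n^{-2/(p+3)}$ |
| $H_{11}=0$ and $H_{22}=H_{13}$ ($d=3$) | $3/2$ | $n^{-4/7}$ | $n^{-4/11}$ |
| $\operatorname{tr}H=0$ | $0$ | $n^{-1}$ | $n^{-1/2}$ |
| Cobb–Douglas: $H=0$ | $0$ | $n^{-1}$ | $n^{-1/2}$ |

In the first two rows $I\in L$, and in the last two $I\in L^\perp$. In the third, $L$ contains $I-\mathbf 1\mathbf 1'/p$ and $L^\perp$ contains $\mathbf 1\mathbf 1'$. Proposition 4.1 gives $d_*$ in these five cases. The full frontier rate in the third row is the one that Park, Jeong and Simar (2010) obtained for DEA under constant returns to scale.

The fourth row shows that $d_*$ need not be an integer. The mechanism is the one behind fractional error bounds for matrix inequalities (Sturm, 2000). A feasible $G=I+H/\delta$ has $G_{11}=1$ and $G_{33}\le C/\delta$. Hence

$$G_{22}=1+G_{13}\le1+\sqrt{G_{11}G_{33}}\le C\delta^{-1/2},$$

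and Hadamard's inequality gives $D(\delta)\le C\delta^{-3/2}$. Conversely, take $H_{33}=c$ and $H_{22}=H_{13}=H_{31}=c\sqrt\delta$, with $c$ small and all other entries zero. Then

$$\det G=(1+c\delta^{-1/2})\big(1+(c-c^2)/\delta\big)\asymp\delta^{-3/2}.$$

The number of restrictions says little about the rate. Removing all $d(d-1)/2$ interaction terms leaves it unchanged. The single restriction $\operatorname{tr}H=0$ gives the rate $1/n$, although the class remains infinite-dimensional when $d\ge2$.

## 7 Conclusions

Quantile efficiency scores were introduced to protect envelopment estimators against outliers. They also have an optimality property. In the model (2.1), for any class of technologies, the shifted quantile hull attains the monotone minimax risk up to a remainder smaller than any power of $n$.

For the classes (4.1) under Assumption N, the optimal rate is the solution of (4.4). Restricting such a class to its translog members does not help a monotone estimator. For the unrestricted translog family, a procedure that converges faster than DEA must sometimes lower the frontier when firms produce more. A practitioner may accept this in return for accuracy, and Proposition 4.2 shows what can be gained.

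The results have limits. The exact constant in Section 3 relies on the absence of an upper bound on the density. The rate formula requires bounded curvature and an interior point. Our estimators use $k$ and the class as given, and we have not studied their computation for general $K$.

## Appendix: A Harnack-Type Inequality from Scattered Points

**Lemma A.1.** *Let $\varepsilon>0$. Let $f$ be continuous on $\overline{\mathbb B}$ and twice continuously differentiable in $\mathbb B$, with $|\Delta f|\le\varepsilon$. Suppose that $\inf_Qf\le\varepsilon\,2^{j(d+1)}$ for every cube $Q$ of every level $j$. Then $f(0)\le C\varepsilon$, where $C$ depends only on $d$.*

**Proof:** Let $h$ be the harmonic function with the same boundary values as $f$. The maximum principle gives $|f-h|\le\varepsilon(1-|s|^2)/(2d)\le\varepsilon$. Hence

$$\inf_Qh\le2\varepsilon\,2^{j(d+1)}\quad\text{for every cube $Q$ of level }j. \tag{A.1}$$

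We may assume that $h(0)\ge0$, since otherwise $f(0)\le\varepsilon$. Put $M(r)=\max_{|s|\le r}h(s)\ge0$.

Let $1/2\le r<r'<1$ and $\sigma=r'-r$. The function $M(r')-h$ is harmonic and nonnegative on the ball of radius $r'$. By the mean value property, its integral over that ball is at most $|\mathbb B|\,M(r')$.

The gradient of a harmonic function at the centre of a ball of radius $\rho$ is at most $C\rho^{-d-1}$ times its $L^1$ norm on that ball (Evans, 2010, Section 2.2, Theorem 7). Therefore

$$|\nabla h(s)|\le C_0\,\sigma^{-d-1}M(r')\qquad\text{for }|s|\le r+\sigma/2 .$$

Let $j$ be the least integer such that

$$\sqrt d\,2^{-j}\le\min\{\sigma/2,\ \sigma^{d+1}/(2C_0)\}.$$

Then $2^j\le C\sigma^{-d-1}$. Take a closed dyadic cube of side $2^{-j}$ containing a point of $\{|s|\le r\}$ at which $h=M(r)$. This cube lies in $\{|s|\le r+\sigma/2\}$, and $h$ varies by at most $M(r')/2$ on it. By (A.1),

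$$M(r)\le\tfrac12M(r')+C\varepsilon\,(r'-r)^{-(d+1)^2}.$$

We iterate this inequality in the manner of Giaquinta and Giusti (1982), along the radii $r_i=1-1/(i+2)$. For every $\ell\ge1$,

$$M(1/2)\le2^{-\ell}M(1)+C\varepsilon\sum_{i\ge0}2^{-i}(i+3)^{2(d+1)^2}.$$

The series converges and $M(1)$ is finite. Letting $\ell\to\infty$ gives $f(0)\le M(1/2)+\varepsilon\le C\varepsilon$. □

## References

[1] Aigner, D.J. and S.F. Chu (1968), On estimating the industry production function, *American Economic Review*, 58, 826–839.

[2] Aragon, Y., A. Daouia and C. Thomas-Agnan (2005), Nonparametric frontier estimation: a conditional quantile-based approach, *Econometric Theory*, 21, 358–389.

[3] Banker, R.D., A. Charnes and W.W. Cooper (1984), Some models for estimating technical and scale inefficiencies in data envelopment analysis, *Management Science*, 30, 1078–1092.

[4] Barber, R.F. (2020), Is distribution-free inference possible for binary regression?, *Electronic Journal of Statistics*, 14, 3487–3524.

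[5] Bassett, G.W. (1991), Equivariant, monotonic, 50% breakdown estimators, *The American Statistician*, 45, 135–137.

[6] Bochnak, J., M. Coste and M.-F. Roy (1998), *Real Algebraic Geometry*, Springer.

[7] Cazals, C., J.P. Florens and L. Simar (2002), Nonparametric frontier estimation: a robust approach, *Journal of Econometrics*, 106, 1–25.

[8] Christensen, L.R., D.W. Jorgenson and L.J. Lau (1973), Transcendental logarithmic production frontiers, *Review of Economics and Statistics*, 55, 28–45.

[9] Cole, R., M. Sharir and C.K. Yap (1987), On $k$-hulls and related problems, *SIAM Journal on Computing*, 16, 61–77.

[10] Dai, S., T. Kuosmanen and X. Zhou (2022), Partial frontiers are not quantiles, arXiv:2205.11885.

[11] Daouia, A., J.P. Florens and L. Simar (2010), Frontier estimation and extreme value theory, *Bernoulli*, 16, 1039–1063.

[12] Daouia, A. and L. Simar (2007), Nonparametric efficiency analysis: a multivariate conditional quantile approach, *Journal of Econometrics*, 140, 375–400. First issued as Discussion Paper 0419, Institut de Statistique, Université Catholique de Louvain, 2004.

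[13] Deprins, D., L. Simar and H. Tulkens (1984), Measuring labor-efficiency in post offices, in *The Performance of Public Enterprises*, North-Holland, 243–267.

[14] Donoho, D.L. (1988), One-sided inference about functionals of a density, *Annals of Statistics*, 16, 1390–1420.

[15] Dümbgen, L. and R.B. Johns (2004), Confidence bands for isotonic median curves using sign tests, *Journal of Computational and Graphical Statistics*, 13, 519–533.

[16] Evans, L.C. (2010), *Partial Differential Equations*, 2nd edition, American Mathematical Society.

[17] Farrell, M.J. (1957), The measurement of productive efficiency, *Journal of the Royal Statistical Society, Series A*, 120, 253–281.

[18] Giaquinta, M. and E. Giusti (1982), On the regularity of the minima of variational integrals, *Acta Mathematica*, 148, 31–46.

[19] Hall, P., B.U. Park and S.E. Stern (1998), On polynomial estimators of frontiers and boundaries, *Journal of Multivariate Analysis*, 66, 71–98.

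[20] Jirak, M., A. Meister and M. Reiß (2014), Adaptive function estimation in nonparametric regression with one-sided errors, *Annals of Statistics*, 42, 1970–2002.

[21] Kiefer, J. and J. Wolfowitz (1960), The equivalence of two extremum problems, *Canadian Journal of Mathematics*, 12, 363–366.

[22] Kneip, A., B.U. Park and L. Simar (1998), A note on the convergence of nonparametric DEA estimators for production efficiency scores, *Econometric Theory*, 14, 783–793.

[23] Korostelev, A., L. Simar and A.B. Tsybakov (1995a), Efficient estimation of monotone boundaries, *Annals of Statistics*, 23, 476–489.

[24] Korostelev, A., L. Simar and A.B. Tsybakov (1995b), On estimation of monotone and convex boundaries, *Publications de l'Institut de Statistique de l'Université de Paris*, 39, 3–18.

[25] Korovkin, P.P. (1960), *Linear Operators and Approximation Theory*, Hindustan Publishing.

[26] Motzkin, T.S. and W. Wasow (1953), On the approximation of linear elliptic differential equations by difference equations with positive coefficients, *Journal of Mathematics and Physics*, 31, 253–259.

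[27] Park, B.U., S.-O. Jeong and L. Simar (2010), Asymptotic distribution of conical-hull estimators of directional edges, *Annals of Statistics*, 38, 1320–1340.

[28] Park, B.U., L. Simar and C. Weiner (2000), The FDH estimator for productivity efficiency scores: asymptotic properties, *Econometric Theory*, 16, 855–877.

[29] Selk, L., C. Tillier and O. Marigliano (2020), Multivariate boundary regression models, arXiv:2004.09881.

[30] Sturm, J.F. (2000), Error bounds for linear matrix inequalities, *SIAM Journal on Optimization*, 10, 1228–1248.

[31] Timmer, C.P. (1971), Using a probabilistic frontier production function to measure technical efficiency, *Journal of Political Economy*, 79, 776–794.
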